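# A SHORT PROOF OF XIA'S THEOREM ON QUASIDIFFERENTIAL KERNELS

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of Xia's description of quasidifferential kernels. Under Xia's boundedness assumption and hypotheses $(H^+)$, $(H^-)$, the two kernels, taken as closed convex sets, are intersections formed from all quasidifferentials, and their support functions are the directional subderivative and superderivative. A separate example shows that both hypotheses can fail in $\mathbb R^3$.

*AMS subject classification:* 49J52, 52A20, 90C.

*Key words:* quasidifferential kernel, support function, farthest point, lexicographic order.

## 1. Introduction

Let $f$ be quasidifferentiable at $x\in\mathbb R^n$ in the sense of Demyanov and Rubinov [1], and write $\delta^*(d\mid K)=\max_{v\in K}\langle v,d\rangle$. The class $\mathcal Df(x)$ of quasidifferentials consists of all pairs $[A,B]$ of nonempty compact convex sets such that

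$$
f'(x;d)=\delta^*(d\mid A)-\delta^*(d\mid -B),\qquad d\in\mathbb R^n. \tag{1.1}
$$

Kernels were introduced by Xia [9] in order to attach a canonical object to this class. Gao [3] determined them for $n=1$. The main theorem of [10], which comprises Theorems 2.5–2.7 there and their corollary, identifies them for every $n$ under the assumptions recalled below. Gao, Xia and Zhang [4] later proved that for $n=2$ the pair of intersections in that theorem is always a quasidifferential. Related notions are studied in [6], [11]. We know of no proof of the theorem for general $n$ other than the original one.

That proof imports two results. One is Deng's theorem [2] that a certain intersection is nonempty. The other says that almost every linear function has a unique maximizer on a compact convex set. The proof then passes through a lemma on limits of normal vectors, two corollaries and a diagonal sequence.

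We keep Xia's idea of looking first at directions with a unique maximizer, but need none of these steps. A lexicographic maximum supplies a point of the intersection. A farthest point supplies the required directions, after which the hypotheses apply in one line. Both devices are classical. The first is an iterated form of the additivity of faces under Minkowski addition [7, Sec. 1.7]. The second goes back to Straszewicz [8], and Lau [5] used it to prove the density of exposing functionals. From convex analysis, the proof uses only that support functions are additive in the set and determine inclusion between closed convex sets.

We now recall the definitions of [10]. Put

$$
\mathcal K^+=\{A+B : [A,B]\in\mathcal Df(x)\},\qquad
\mathcal K^-=\{B-B : [A,B]\in\mathcal Df(x)\},
$$

$$
S^\pm=\bigcap_{K\in\mathcal K^\pm}K,\qquad
g^\pm(d)=\inf_{K\in\mathcal K^\pm}\delta^*(d\mid K). \tag{1.2}
$$

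The functions $g^+=\underline f'(x;\cdot)$ and $g^-=\overline f'(x;\cdot)$ are the *subderivative* and the *superderivative*. By (1.1), every quasidifferential satisfies $\delta^*(\cdot\mid A+B)=f'(x;\cdot)+\delta^*(\cdot\mid B-B)$, and the last term is nonnegative. Hence $g^\pm$ are finite and

$$
g^+=f'(x;\cdot)+g^-. \tag{1.3}
$$

**A statement in which the sign is omitted applies to each of the two signs.**

Let $\mathcal K_M\subset\mathcal K$ consist of the sets arising from pairs $[A,B]$ with $A\cup B$ in the closed ball of radius $M$ about $0$. The standing assumption of [10], on which the definition of the kernels rests, is the following.

**(B)** For some $M>0$, both infima in (1.2) are unchanged when $\mathcal K$ is replaced by $\mathcal K_M$.

Fix such an $M$. Let $U$ be the set of points $u$ for which there are $d\in\mathbb R^n$ and sequences $K_i\in\mathcal K_M$, $u_i\to u$, $d_i\to d$ with

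$$
u_i\in\operatorname*{Arg\,max}_{v\in K_i}\langle v,d_i\rangle,\qquad \langle u,d\rangle=g(d). \tag{1.4}
$$

A subset $E\subset U$ is called *equivalent* if for each unit vector $b$ some $u\in E$ satisfies $\langle u,b\rangle=g(b)$. The *kernel* is the smallest of the sets $\overline{\operatorname{co}}\,E$ with $E$ equivalent. It is denoted by $\partial_*f(x)$ for the sign $+$ and by $\partial^*f(x)$ for the sign $-$. The closure is not written in [10], but it is used there in passing from (2.7) to (2.8), and Remark 2 below shows that it is needed.

## 2. The kernels as intersections

We first reprove Deng's theorem by exhibiting a common point.

**Lemma 2.1.** *The compact convex sets $S^+$ and $S^-$ are nonempty.*

**Proof.** Clearly $0\in S^-$. A nonempty compact set $K$ has a lexicographically largest point $\ell(K)$, found by maximizing the coordinates one after another. Lexicographic inequalities can be added, so $\ell(K+L)=\ell(K)+\ell(L)$.

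Fix $[A,B]\in\mathcal Df(x)$. For any $[A',B']\in\mathcal Df(x)$, formula (1.1) gives $A+(-B')=A'+(-B)$. Applying $\ell$, we obtain

$$
\ell(A)-\ell(-B)=\ell(A')-\ell(-B')\in A'+B'.
$$

Thus $\ell(A)-\ell(-B)\in S^+$. $\square$

Xia's hypotheses are the two instances of the following condition.

**Hypotheses $(H^+)$, $(H^-)$.** Whenever $\langle\cdot,e\rangle$ has a unique maximizer $u$ on $S$, there are $K_i\in\mathcal K$, points $u_i\in K_i$ and vectors $d_i$ such that

$$
u_i\to u,\qquad d_i\to e,\qquad \langle u_i,d_i\rangle=\delta^*(d_i\mid K_i).
$$

The last equality says that $d_i$ is normal to $K_i$ at $u_i$. In [10], $e$ is only required to be a cluster point of $\{d_i\}$, which is the same condition after passing to a subsequence.

**Lemma 2.2.** *Assume $(H)$. Every continuous function $\gamma:\mathbb R^n\to\mathbb R$ with $\gamma\le g$ satisfies $\gamma\le\delta^*(\cdot\mid S)$.*

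**Proof.** Fix $d\in\mathbb R^n$ and $\varepsilon>0$. Choose $u\in S$ maximizing $\|d+\varepsilon u\|$, and put $e=d+\varepsilon u$. For $v\in S\setminus\{u\}$,

$$
\|e\|^2\ge\|e+\varepsilon(v-u)\|^2>\|e\|^2+2\varepsilon\langle v-u,e\rangle .
$$

So $u$ is the unique maximizer of $\langle\cdot,e\rangle$ on $S$. The sequences provided by $(H)$ satisfy $\gamma(d_i)\le\delta^*(d_i\mid K_i)=\langle u_i,d_i\rangle$, and in the limit

$$
\gamma(e)\le\langle u,e\rangle=\delta^*(e\mid S).
$$

Now let $\varepsilon\to0$. Since $S$ is bounded, $e\to d$, and both sides are continuous in $e$. $\square$

**Theorem 2.3** ([10, Theorems 2.5, 2.6]). *Assume (B), $(H^+)$ and $(H^-)$. Then*

$$
\underline f'(x;\cdot)=\delta^*(\cdot\mid S^+),\qquad \overline f'(x;\cdot)=\delta^*(\cdot\mid S^-).
$$

**Proof.** Every $K\in\mathcal K$ contains $S$, so $\delta^*(\cdot\mid S)\le g$. By (B), $g$ is a finite infimum of $2M$-Lipschitz functions, hence continuous. Lemma 2.2 with $\gamma=g$ gives the reverse inequality. $\square$

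**Theorem 2.4** ([10, Theorem 2.7]). *Assume (B), $(H^+)$ and $(H^-)$. Then both kernels exist, and*

$$
\partial_*f(x)=\bigcap_{[A,B]\in\mathcal Df(x)}(A+B),\qquad
\partial^*f(x)=\bigcap_{[A,B]\in\mathcal Df(x)}(B-B).
$$

**Proof.** Each $u\in S$ satisfies (1.4) with $u_i=u$, $d_i=0$ and any $K_i\in\mathcal K_M$. Thus $S\subset U$, and $S$ is an equivalent subset by Theorem 2.3. If $E$ is any equivalent subset, then

$$
\sup_{u\in E}\langle u,b\rangle\ge g(b)=\delta^*(b\mid S)
$$

for every unit vector $b$. Hence $\overline{\operatorname{co}}\,E\supset S=\overline{\operatorname{co}}\,S$. $\square$

**Corollary.** *Under the same assumptions,*

$$
f'(x;\cdot)=\delta^*(\cdot\mid\partial_*f(x))-\delta^*(\cdot\mid\partial^*f(x))
\quad\text{and}\quad
[\partial_*f(x),\partial^*f(x)]\in\mathcal Df(x).
$$

**Proof.** Combine (1.3) with the two theorems, and note that $S^-=-S^-$. $\square$

This completes the proof of Xia's theorem. The following remarks concern only the reading of the definitions.

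**Remark 1.** Definition (1.4) allows $d=0$, as in [10], but Theorem 2.4 remains true if $d$ is required to be a unit vector. By Blaschke's selection theorem [7, Sec. 1.8], a uniformly bounded sequence of nonempty compact convex sets has a subsequence converging in the Hausdorff metric to such a set. Support functions then converge, so (1.1) is preserved. Under (B), therefore, for each $b$ there is $K\in\mathcal K_M$ with $\delta^*(b\mid K)=g(b)$.

If $g=\delta^*(\cdot\mid S)$, every maximizer $u$ of $\langle\cdot,b\rangle$ on $S$ is also a maximizer on this $K$. So (1.4) holds with $K_i=K$, $u_i=u$, $d_i=b$. As $b$ runs over the unit sphere, these maximizers form an equivalent subset contained in $S$, and the proof concludes as before.

The same constant sequences verify $(H)$. Thus, under (B), the hypotheses are also necessary for the conclusion of Theorem 2.3.

**Remark 2.** Let $C\subset\mathbb R^2$ be the sum of the unit disc and the segment $[-1,1]\times\{0\}$. Take $f=\delta^*(\cdot\mid C)$ and $x=0$. Then $S^+=C$ and $S^-=\{0\}$, and the single pair $[C,\{0\}]$ verifies (B), $(H^+)$ and $(H^-)$. The set $C\setminus\{(1,1)\}$ is convex and is an equivalent subset of $U^+$. So Theorem 2.4 would be false for convex hulls without closure. Whenever a smallest such hull exists, the proof above still shows that its closure is $S$.

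## 3. A function violating the hypotheses

It is left open in [10, Sec. 2] whether every quasidifferentiable function satisfies $(H^+)$ and $(H^-)$. Lemma 2.2, which does not use (B), leads to a negative answer. We have not found one in the literature.

**Proposition 3.1.** *There is a function $f:\mathbb R^3\to\mathbb R$, quasidifferentiable at $0$, for which $(H^+)$ and $(H^-)$ both fail at $0$ and $[S^+,S^-]\notin\mathcal Df(0)$.*

**Proof.** The function $\psi(s,z)=\max_{|t|\le1}(2ts-t^2z)$ is sublinear, nonnegative and $2$-Lipschitz in $s$. It equals $s^2/z$ when $|s|<z$. Define $f=\max\{F,G\}$, where

$$
F(y)=y_3+\psi(y_1+2y_2,y_3)-3\psi(y_2,y_3),\qquad G(y)=4|y_1|+4|y_2|.
$$

With $q_0(y)=3\psi(y_2,y_3)$, the sum $f+q_0$ is a maximum of two sublinear functions. So $f$ is quasidifferentiable at $0$, and $f'(0;\cdot)=f$. Quasidifferentials correspond to decompositions $f=p-q$ with $p,q$ sublinear, and $g^-(d)$ is the infimum of $q(d)+q(-d)$ over these. Let $e_1,e_2,e_3$ be the standard basis. Taking $q=q_0$ gives $g^-(\pm e_1)=0$.

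The properties of $\psi$ give $F(y)\le y_3+2|y_1+y_2|$. Hence $f=G$ outside the cone $y_3>2|y_1|+2|y_2|$. Inside this cone,

$$
F(y)=y_3+(y_1^2+4y_1y_2+y_2^2)/y_3 .
$$

Thus $f$ is symmetric in $y_1,y_2$, and $g^-(\pm e_2)=0$ as well. Put $d_0=(e_1-e_2)/10$. The functions $\delta^*(\cdot\mid S^\pm)$ are sublinear and lie below $g^\pm$, so (1.3) yields

$$
\delta^*(d_0\mid S^-)\le0,\qquad
\delta^*(d_0\mid S^+)\le\frac{f(e_1)+f(-e_2)}{10}=f(d_0). \tag{3.1}
$$

Now consider the continuous function $\gamma(d)=2f(e_3)-f(e_3+d)-f(e_3-d)$. For any decomposition $f=p-q$, convexity of $p$ and subadditivity of $q$ give

$$
\gamma(d)\le q(e_3+d)+q(e_3-d)-2q(e_3)\le q(d)+q(-d).
$$

Therefore $\gamma\le g^-$ and $f+\gamma\le g^+$. Since $f(e_3)=1$ and $f(e_3\pm d_0)=0.98$, we have $\gamma(d_0)=0.04>0$. By Lemma 2.2, applied to $\gamma$ and to $f+\gamma$, either hypothesis would contradict (3.1).

Finally, if $[S^+,S^-]$ were a quasidifferential, we would have

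$$
0<\gamma(d_0)\le\delta^*(d_0\mid S^--S^-)=2\delta^*(d_0\mid S^-)\le0 ,
$$

which is impossible. $\square$

In particular, the planar theorem of [4] does not extend to $\mathbb R^3$. We make no claim as to whether this function satisfies (B).

## REFERENCES

[1] V.F. Demyanov, A.M. Rubinov: *Quasidifferential calculus*, Optimization Software, New York 1986.

[2] M.-Y. Deng: *A property of quasidifferentiable functions*, Report DUT, Dalian 1989 (cited after [10]).

[3] Y. Gao: *The star-kernel for a quasidifferentiable function in one-dimensional space*, J. Math. Res. Exposition 8 (1988) 152 (cited after [10]).

[4] Y. Gao, Z.-Q. Xia, L.-W. Zhang: *Kernelled quasidifferential for a quasidifferentiable function in two-dimensional space*, J. Convex Anal. 8 (2001) 401–408.

[5] K.-S. Lau: *A remark on strongly exposing functionals*, Proc. Amer. Math. Soc. 59 (1976) 242–244.

[6] S.-D. Lin, F.-M. Xiao, Z.-Q. Xia, L.-P. Pang: *Research on adjoint kernelled quasidifferential*, Abstr. Appl. Anal. 2014, Article 131482.

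[7] R. Schneider: *Convex bodies: the Brunn–Minkowski theory*, 2nd ed., Cambridge Univ. Press, Cambridge 2014.

[8] S. Straszewicz: *Über exponierte Punkte abgeschlossener Punktmengen*, Fund. Math. 24 (1935) 139–143.

[9] Z.-Q. Xia: *The star-kernel for a quasidifferentiable function*, WP-87-89, IIASA, Laxenburg 1987.

[10] Z.-Q. Xia: *On quasidifferential kernels*, Demonstratio Math. 26 (1993), no. 1, doi:10.1515/dema-1993-0117.

[11] L.-W. Zhang, Z.-Q. Xia, Y. Gao, M.-Z. Wang: *Star-kernels and star-differentials in quasidifferential analysis*, J. Convex Anal. 9 (2002) 139–158.
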